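\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\Prob{\mathbf{P}}
\def\mX{\mathcal{X}}
\def\mD{\mathcal{D}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof for Distance Measure Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{dmm}: a good distance between probability distributions yields a large-margin linear separator, even when every distribution is seen only through a sample. We give weight zero to the badly sampled templates and rescale the others so that no bias appears. A single application of Hoeffding's inequality then suffices, with no concentration lemma for empirical distances and no union bound over templates. The proof keeps the original constants, allows any weighting function, and also works under a milder condition on the sample size. The printed statement needs three repairs, and we show by examples that it fails without each of them.
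\end{abstract}

\section{Introduction}

A classifier usually receives each example as one vector. Point clouds and bags of image descriptors are better described as samples from a probability distribution, with the label attached to that distribution. Two layers of randomness are then present, since distributions are drawn first and observations second.

Kernel methods handle such data through mean embeddings \citep{muandet}. The effect of the second layer on these methods has been analyzed by \citet{szabo} for regression and by \citet{fiedler} for classification. Another line of work dispenses with positive definiteness. \citet{bb} and \citet{bbs} represent an example by its similarities to randomly drawn templates, and prove that a good similarity makes this representation nearly separable. \citet{wang} and \citet{kar} developed related theories that cover distances.

\citet{dmm} brought the template approach to distributions. Their main result (Theorem~2 there) says that separability survives the second layer of sampling. Their route goes through a two-sided concentration inequality (Lemma~1 there), which compares a class average of distances between empirical distributions with its population value. This requires controlling the sampling errors of the whole template set. But the theorem only asserts that a separator exists, and a separator is free to ignore a template whose sample is poor.

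Our contributions are as follows. (a) We turn this remark into a direct proof, which uses only the triangle inequality and the inequalities of Hoeffding and Markov. (b) The same proof removes the restriction to constant weighting functions, and needs no particular rate of convergence of empirical distributions. (c) We identify three points on which the printed statement must be repaired in order to be true.

The ingredients are classical. Applying Hoeffding's inequality at a fixed example and then Markov's inequality over the templates is the argument of \citet{bb}. Treating both classes in one sum appears in \citet[Theorem~2]{kar}. Our weights are the inverse probability weights of \citet{ht}, and the templates they retain resemble the ``reasonable points'' of \citet{bbs2}. What we add is the use of these weights to absorb the second layer of sampling.

\section{Framework}

This section fixes the notation and recalls what makes a dissimilarity good.

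\subsection{Setting}

Let $\mathbb{P}$ be the set of all probability measures on $\mX\subseteq\R^d$. A learning problem is a law $P$ of pairs $(\mu,y)$, where $\mu\in\mathbb{P}$ has label $y=\ell(\mu)\in\{-1,1\}$. The two class-conditional laws are $P_+$ and $P_-$. We write $\hat\mu$ for the empirical measure of $N$ independent observations from $\mu$. All functions are assumed measurable.

The set $S$ consists of $2n$ templates $\mu_1,\dots,\mu_{2n}$ with labels $y_1,\dots,y_{2n}$. The first $n$ are drawn from $P_+$ and the last $n$ from $P_-$, and the pairs $(\mu_i,\hat\mu_i)$ are independent. Errors are measured on a further independent triple $(\mu,y,\hat\mu)$ with $(\mu,y)\sim P$.

\subsection{Dissimilarity function}

A dissimilarity is a map $\mD:\mathbb{P}\times\mathbb{P}\to[0,M]$. It is a \emph{pseudometric} if it is symmetric, vanishes on the diagonal and satisfies the triangle inequality. Examples are the maximum mean discrepancy of a bounded kernel and, on a bounded $\mX$, the Wasserstein distances $W_p$ with $p\ge1$ and the plug-in Bures--Wasserstein distance. Clipping a pseudometric at $M$ gives a pseudometric.

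\begin{defn}[\citealp{bbs,dmm}]
Let $0\le\epsilon<1$ and $\gamma>0$. The dissimilarity $\mD$ is \emph{$(\epsilon,\gamma)$-good} if, for some $w:\mathbb{P}\to[0,1]$, the examples $(\mu,y)$ such that
\begin{equation}\label{eq:good}
y\Big(\E_{\zeta\sim P_-}[w(\zeta)\mD(\mu,\zeta)]-\E_{\nu\sim P_+}[w(\nu)\mD(\mu,\nu)]\Big)\ge\gamma
\end{equation}
have probability at least $1-\epsilon$. We call these examples \emph{good}.
\end{defn}

Note that \eqref{eq:good} forces $\gamma\le\sup\mD\le M$. \citet{bbs} showed that goodness yields a large-margin separator when the dissimilarities to the templates are known exactly. We do not rely on that result. Here the learner only sees
\[
\hat\rho_S(\hat\mu)=\frac1M\big(\mD(\hat\mu,\hat\mu_1),\dots,\mD(\hat\mu,\hat\mu_{2n})\big)\in[0,1]^{2n}.
\]
Since \citet{dmm} do not specify how margins are normalized, we adopt a demanding convention.

\begin{defn}
A \emph{separator} is a pair $(u,b)\in[-1,1]^{2n}\times\R$. Its \emph{error at margin $m$} is the probability, given the templates and their samples, that
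\[
y\Big(\frac{\langle u,\hat\rho_S(\hat\mu)\rangle}{2n}+b\Big)<m .
\]
\end{defn}

Each of $\|u\|_2$, $\|u\|_1$ and $\|u\|_2\|\hat\rho_S(\hat\mu)\|_2$ is at most $2n$. For $b=0$, a margin $m>0$ in our sense is therefore also a margin $m$ in the Euclidean, $\ell_1$ and angular senses.

\section{Learning with empirical distributions}

As in \citet{dmm}, we assume a deviation bound
\[
\Prob\big(\mD(\mu,\hat\mu)>r\big)\le g_1(K,N,r,d)\qquad\text{for all }\mu\in\mathbb{P}\text{ and }r>0,
\]
where $K$ is a constant attached to $\mD$.

\begin{theorem}\label{th:main}
Let $\mD$ be an $(\epsilon,\gamma)$-good pseudometric bounded by $M$. Let $\delta,\lambda\in(0,1)$,
\[
n\ge\frac{32M^2}{\gamma^2}\log\frac{2}{\delta^2(1-\lambda)},
\qquad\text{and}\qquad q=g_1\Big(K,N,\frac{\gamma}{16},d\Big).
\]
Suppose that either
\[
\text{(A)}\quad Nq\le\lambda\delta^2
\qquad\text{or}\qquad
\text{(B)}\quad q\le\min\{\lambda\delta,\,1/16\}.
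\]
Then, with probability at least $1-\delta$ over the templates and their samples, there is a separator of error at most $\epsilon+\delta$ at margin $\gamma/(4M)$.
\end{theorem}

With condition (A) and $w\equiv1$, this is Theorem~2 of \citet{dmm} after three repairs. The triangle inequality is made explicit. The radius in $g_1$, printed as $\epsilon/4$, is $\gamma/16$, which is the value their own lemma calls for. The margin $\gamma/4$ is measured in the units of $\mD$, so it becomes $\gamma/(4M)$ after the division by $M$ in $\hat\rho_S$. Section~\ref{sec:examples} shows that the printed version fails on each of these points.

Condition (B) is the one the argument really uses. It does not involve $n$, and it holds for large $N$ whenever $g_1$ tends to zero, however slowly. It follows from (A) whenever $\delta<1/2$ or $N\ge16$. In the remaining case the theorem allows an error of $1/2$, which a constant prediction achieves. Only that case uses the offset $b$. Condition (B) also follows from the variant of (A) with $n$ in place of the factor $N$, because $n\ge32\log2>16$.

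The complete proof is in Appendix~\ref{app:proof}. It rests on one identity. Call $\hat\mu$ \emph{accurate} if $\mD(\mu,\hat\mu)\le\gamma/16$, and let $p(\mu)$ be the probability of this event given $\mu$. Then
\[
\E\Big[\frac{\mathbf{1}\{\hat\mu\text{ is accurate}\}}{p(\mu)}\;\Big|\;\mu\Big]=1 .
\]
The numerator removes every template for which the triangle inequality gives too little. The denominator compensates for the fact that some distributions are harder to sample than others, so that the class averages in \eqref{eq:good} are preserved. These weights depend on the unobserved $\mu_i$. This is harmless, since they only certify that a separator exists and play no part in computing $\hat\rho_S$.

The identity takes the place of Lemma~1 of \citet{dmm}.\footnote{Our comparison rests on the lemma and the outline in Section~3 of that paper. The arXiv source we consulted does not contain the supplementary proofs.} One could instead require all $2n$ samples to be accurate and repeat the population argument. That route adds a union bound and needs $nq$ to be small, whereas the theorem only constrains $Nq$.

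\section{Good dissimilarities that require the repairs}\label{sec:examples}

We now justify the three repairs. Nothing in this section is used in the proof. In each example $w\equiv1$, $\epsilon=\delta=1/10$, $\lambda=1/2$, and there are two equally likely classes, each consisting of one distribution. The printed statement thus promises an error of at most $1/5$.

\subsection{Discriminating atomless distributions}

Let the classes be two distinct atomless measures on $[0,1]$. Set $\mD(\mu,\nu)=1$ if $\mu$ and $\nu$ are distinct and both atomless, and $\mD(\mu,\nu)=0$ otherwise. This dissimilarity is $(\epsilon,1)$-good. Empirical measures have atoms, so we may take $g_1=0$. For the same reason $\hat\rho_S$ is identically zero, and every separator has error at least $1/2$. Without a property such as the triangle inequality, a bound on $\mD(\mu,\hat\mu)$ says nothing about the embedding.

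\subsection{Discriminating Bernoulli distributions}

Take $\mX=\{0,1\}$ and the metric $\mD(\mu,\nu)=|\mu(\{1\})-\nu(\{1\})|$, for which $M=1$ and $g_1=2e^{-2Nr^2}$. If the classes are Bernoulli with parameters $(1\pm\gamma)/2$, then $\mD$ is $(\epsilon,\gamma)$-good. The printed condition $Ng_1(K,N,\epsilon/4,d)\le\lambda\delta^2$ holds for some $N$ that does not depend on $\gamma$. Fix this $N$ and take $\gamma=1/(2N)$. The two laws of a test sample are within total variation distance $N\gamma=1/2$, so every classifier has error at least $1/4$. The radius must therefore depend on $\gamma$.

The intended radius can be read from \citet{dmm}. Their lemma bounds the probability of a deviation $s$, also named $\epsilon$ there, by
\[
Ng_1(K,N,s/4,d)+2e^{-ns^2/(2M^2)}.
\]
With their value of $n$, the second term equals $(1-\lambda)\delta^2$ exactly when $s=\gamma/4$. Asking the first term to be at most $\lambda\delta^2$ is then condition (A).

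\subsection{Rescaling the distance}

In the previous example, replace $\mD$ by $c\mD$ and take $N$ as large as needed. Both $M$ and $\gamma$ are multiplied by $c$, so $n$ is unchanged, and the embedded points still lie in $[0,1]^{2n}$. They cannot be separated with a margin that grows without bound in $c$. Hence $\gamma/4$ has to be normalized by $M$. When $M\le1$, Theorem~\ref{th:main} gives the margin $\gamma/4$ as printed.

\section{Conclusion}

We have proved the margin guarantee for distance measure machines by choosing a separator that ignores badly sampled templates. The empirical case then costs one reweighting and one use of the triangle inequality more than the population case. Under (B), the proof never uses that $\hat\mu$ is an empirical measure, so it applies to any estimator of $\mu$ that obeys the deviation bound. A natural next step is to try the same weights in regression on distributions.

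\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

We use the inequality of \citet{hoeffding}: if $Z$ is a sum of $k$ independent variables, each confined to an interval of length $M$, then $\Prob(Z\le\E Z-s)\le e^{-2s^2/(kM^2)}$ for $s>0$. Put $t=\gamma/16$. Recall that $\hat\mu$ is accurate if $\mD(\mu,\hat\mu)\le t$, which has probability $p(\mu)\ge1-q$ given $\mu$.

\begin{proof}[Proof under (B)]
Take $b=0$ and
\[
u_i=-\frac{15}{16}\,y_i\,w(\mu_i)\,\frac{\mathbf{1}\{\hat\mu_i\text{ is accurate}\}}{p(\mu_i)} .
\]
Then $|u_i|\le1$, because $p\ge15/16$, and $\E[u_i\mid\mu_i]=-\frac{15}{16}y_iw(\mu_i)$.

Fix a good example $(\mu,y)$ and let $Z(\mu)=y\sum_{i=1}^{2n}u_i\mD(\mu,\mu_i)$. The terms are independent, and each is confined to $[0,M]$ or to $[-M,0]$ according to the sign of $yy_i$. By \eqref{eq:good}, $\E Z(\mu)\ge\frac{15}{16}n\gamma=15nt$. Hence
\[
\Prob\big(Z(\mu)<12nt\big)\le e^{-9nt^2/M^2}\le e^{-n\gamma^2/(32M^2)}\le(1-\lambda)\delta^2 .
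\]
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over the templates and their samples, the good examples with $Z(\mu)<12nt$ have $P$-mass at most $(1-\lambda)\delta$.

Fix such an outcome. Except with probability at most $\epsilon+(1-\lambda)\delta+q\le\epsilon+\delta$, a test example has $Z(\mu)\ge12nt$ and an accurate $\hat\mu$. The triangle inequality then gives $|\mD(\hat\mu,\hat\mu_i)-\mD(\mu,\mu_i)|\le2t$ whenever $u_i\ne0$, and so
\[
\frac{y\langle u,\hat\rho_S(\hat\mu)\rangle}{2n}\ge\frac{12nt-2n\cdot2t}{2nM}=\frac{\gamma}{4M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof under (A)]
Here $q\le\lambda\delta$, so (B) holds unless $q>1/16$, which forces $N<16\delta^2$. This leftover case is either trivial or empty.

If $\delta\ge1/2$, take $u=(1,\dots,1)$ and let $b$ be twice the more likely label. The error at margin $1\ge\gamma/(4M)$ is at most $1/2\le\epsilon+\delta$.

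If $\delta<1/2$, then $N\le3$ and $q<1/4$. We exclude this by a two-point argument in the manner of \citet{lecam}. For any $\mu,\nu\in\mathbb{P}$, let $\pi_j=(1-\frac j7)\mu+\frac j7\nu$ for $0\le j\le7$. Samples of size $N$ from $\pi_j$ and $\pi_{j+1}$ can be coupled to differ with probability at most $N/7\le3/7$. Since $3/7+2q<1$, some empirical measure is accurate for both, and so $\mD(\pi_j,\pi_{j+1})\le2t$. Thus $\mD(\mu,\nu)\le14t$ for all $\mu,\nu$, which contradicts $\sup\mD\ge\gamma=16t$.
\end{proof}

\end{document}
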